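\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf On the infinite divisibility of distributions characterized by linear regressions of order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider an absolutely continuous distribution with finite mean $\mu$ for which the regression of the sample mean on a non-extreme order statistic is a straight line through $(\mu,\mu)$. We prove that if the slope is at least one, then the density is bell-shaped and the distribution is infinitely divisible. For the median of an odd sample this condition on the slope is also necessary, and the critical case is Student's $t_2$-distribution. We then show that the skew relatives of $t_2$ introduced by Akhundov et al.\ \cite{ABN04} are, up to affine maps, Student-type ratios with a stable numerator, and that they are self-decomposable.
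\end{abstract}

\section{Discussion of the Results}

A distribution can model the increments of a L\'evy process only if it is infinitely divisible. Grosswald \cite{G76} proved that every Student's $t$-distribution has this property. Halgreen \cite{H79} showed that a $t$-distributed $X$ is even \emph{self-decomposable}: for each $0<b<1$ one has $X\eqd bX+R_b$ with $R_b$ independent of $X$. The $t$-densities are also \emph{bell-shaped}. This means that they are smooth, tend to zero at $\pm\infty$, and have an $r$th derivative with exactly $r$ sign changes for every $r\ge0$. Kwa\'snicki \cite{K20} and Kwa\'snicki and Simon \cite{KS22} described all bell-shaped functions through their Fourier transforms. One consequence of their work is that bell-shaped densities are infinitely divisible.

Regressions of order statistics place the $t_2$-distribution in a quite different family. Throughout, $X,X_1,\ldots,X_n$ are independent with a common absolutely continuous distribution function $F$, density $f$ and finite mean $\mu$. The order statistics are $X_{1:n}\le\cdots\le X_{n:n}$. For $2\le k\le n-1$ and $0<\lambda<1$ consider the relation
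\begin{equation}\label{reg}
E\left[\frac{\lambda}{k-1}\sum_{i=1}^{k-1}X_{i:n}+\frac{1-\lambda}{n-k}\sum_{j=k+1}^{n}X_{j:n}\ \Big|\ X_{k:n}=x\right]=\mu+\kappa(x-\mu),
\end{equation}
required for $F$-almost all $x$. When $\kappa=1$ and $\lambda=1/2$, it characterizes $t_2$ up to location and scale; this goes back to Nevzorov et al.\ \cite{NBA03}. When $\kappa=1$ and $\lambda$ is arbitrary, it characterizes the \emph{$Q$-family} of Akhundov et al.\ \cite{ABN04}, as Yanev and Ahsanullah \cite{YA10} proved for all $k$ and $n$. Linear regressions of this kind were also studied by Weso{\l}owski and Gupta \cite{WG01} and by Balakrishnan and Akhundov \cite{BA03}.

Relation (\ref{reg}) has a solution exactly when $\kappa\ge\max(\lambda,1-\lambda)$. Up to location and scale the solution has the quantile function
\begin{equation}\label{Q}
Q(u)=\frac{u-\lambda}{u^{1-p}(1-u)^{1-q}},\qquad 0<u<1,\qquad p=\frac{\lambda}{\kappa},\quad q=\frac{1-\lambda}{\kappa}.
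\end{equation}
We claim no novelty for this formula, whose short derivation is given in Lemma 2.

Which of these distributions share the infinite divisibility of $t_2$? We know of no earlier treatment of this question, even for the skew members of the $Q$-family. In general neither the density nor the characteristic function is available in closed form. Nevertheless, a condition on the slope $\kappa$ alone is sufficient, and the $Q$-family lies on the boundary of the bell-shaped solutions.

\medskip
{\bf Theorem 1 (arbitrary weights)}\ {\it Suppose that (\ref{reg}) holds for some $2\le k\le n-1$ and some $0<\lambda<1$.

(i) If $\kappa\ge1$, then $f$ is bell-shaped and $X$ is infinitely divisible.

(ii) There is a number $\kappa_0$, depending only on $\lambda$ and satisfying $\max(\lambda,1-\lambda)\le\kappa_0<1$, such that $f$ is not bell-shaped if $\kappa_0<\kappa<1$.}
\medskip

When the two weights are equal, the question has a complete answer.

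\medskip
{\bf Theorem 2 (equal weights)}\ {\it Suppose that (\ref{reg}) holds with $\lambda=1/2$ for some $2\le k\le n-1$. The following are equivalent:

(a) $\kappa\ge1$;

(b) $X\eqd\mu+Z\sqrt{Y}$, where $Z$ is standard normal and $Y$ is an independent generalized gamma convolution;

(c) $X$ is self-decomposable;

(d) $f$ is bell-shaped;

(e) $X$ is infinitely divisible;

(f) the characteristic function of $X$ has no real zero.}
\medskip

Here a generalized gamma convolution (GGC) is a limit in distribution of finite sums of independent gamma variables.

Let $\bar X_n$ be the sample mean. With $\lambda=(k-1)/(n-1)$, relation (\ref{reg}) is equivalent to
\begin{equation}\label{mean}
E[\bar X_n\mid X_{k:n}=x]=\mu+a(x-\mu),
\end{equation}
where $a=(1+(n-1)\kappa)/n$. Since $a\ge1$ exactly when $\kappa\ge1$, the two theorems have the following consequence.

\medskip
{\bf Corollary (sample mean)}\ {\it Suppose that (\ref{mean}) holds for some $2\le k\le n-1$. If $a\ge1$, then $X$ is infinitely divisible. If $n=2k-1$, so that $X_{k:n}$ is the sample median, then $X$ is infinitely divisible if and only if $a\ge1$.}
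\medskip

{\bf Remarks}\ (i) For a symmetric distribution, a linear regression of the sample mean on the sample median automatically passes through $(\mu,\mu)$. Hence, among the symmetric infinitely divisible distributions for which this regression is linear, $t_2$ is characterized by having the smallest slope. (ii) The closest analogue of Theorem 2 known to us is due to Hasebe et al.\ \cite{HSW20}, who proved that a symmetric free stable law is classically infinitely divisible exactly when its index is at most one. Those laws, like the ones in Theorem 2, have moments of gamma type. No such formula is used for Theorem 1. Instead we bound the number of zeros of $f^{(r)}$ by exhibiting many zeros of an auxiliary rational function at values of $u$ \emph{outside} $[0,1]$.
\medskip

Our last result concerns the critical slope $\kappa=1$. A $t_2$ variable is the ratio $Z/\sqrt{\xi}$, where $\xi$ is standard exponential and independent of $Z$. The whole $Q$-family turns out to arise in the same way. Replacing $\lambda$ by $1-\lambda$ in (\ref{Q}) only changes the sign of the random variable, so we may take $\lambda\ge1/2$.

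\medskip
{\bf Theorem 3 ($Q$-family)}\ {\it Let $X$ have the quantile function (\ref{Q}) with $\kappa=1$ and $1/2\le\lambda<1$, and put $\alpha=1/\lambda$. Let $S_\alpha$ be the stable variable with $Ee^{itS_\alpha}=\exp\{(-it)^\alpha\}$, and let $\xi$ be an independent standard exponential variable. Then
\begin{equation}\label{ratio}
X\eqd\lambda^\lambda(1-\lambda)^{1-\lambda}\,\frac{S_\alpha}{\xi^{1-\lambda}}.
\end{equation}
Consequently, every distribution in the $Q$-family is self-decomposable.}
\medskip

{\bf Remarks}\ (i) The variable $S_\alpha$ is normal for $\lambda=1/2$ and totally skewed to the right for $\lambda>1/2$. The ratio in (\ref{ratio}) is the average velocity of a stable process up to an exponential time. Thus (\ref{ratio}) is related to the classical identities for spectrally one-sided processes at such times (Bertoin \cite{B96}, Chapter VII), although our proof is direct. (ii) For $\lambda\ne1/2$ we do not decide infinite divisibility when $\kappa<1$, nor self-decomposability when $\kappa>1$.

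\section{Proofs}

We begin with three lemmas. The first collects the results on infinite divisibility that we quote.

\medskip
{\bf Lemma 1}\ (i) (Kwa\'snicki and Simon \cite{KS22}, Corollary 1.4) A distribution with a bell-shaped density is infinitely divisible.

(ii) (Bondesson \cite{B92,B15}) Every GGC is self-decomposable. The class of GGCs is closed under positive shifts and scalings, limits in distribution, and products of independent variables.

(iii) (Bosch and Simon \cite{BS15}, Theorem 4) Every negative power of a gamma variable is a GGC.
\medskip

Two consequences will be used. First, the reciprocal of a beta variable is a GGC, because it is distributed as one plus a ratio of independent gamma variables. Second, we have the standard fact that
\begin{equation}\label{sub}
Y^{1/\alpha}S_\alpha\ \mbox{ is self-decomposable if $Y$ is a GGC independent of $S_\alpha$.}
\end{equation}
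Indeed, its characteristic function is $\phi(t)=E\exp\{(-it)^\alpha Y\}$. Writing $Y\eqd b^\alpha Y+R$ with $R\ge0$ independent of $Y$, we get $\phi(t)=\phi(bt)\,E\exp\{(-it)^\alpha R\}$, and the last factor is a characteristic function.

From now on we put
\[
\delta=1-\frac1\kappa=1-p-q,\qquad D(u)=\lambda(1-\lambda)+\delta(u-\lambda)^2 .
\]

{\bf Lemma 2}\ Relation (\ref{reg}) holds if and only if $\kappa\ge\max(\lambda,1-\lambda)$ and $X$ has the quantile function $\mu+\sigma Q$ for some $\sigma>0$. For such $\kappa$,
\begin{equation}\label{Qprime}
Q'(u)=u^{p-2}(1-u)^{q-2}D(u)>0,\qquad 0<u<1.
\end{equation}

{\bf Proof.}\ Take $\mu=0$ and let $G(u)=\int_u^1F^{-1}(v)\,dv$. This function is concave, positive on $(0,1)$, and zero at $0$ and $1$. Given $X_{k:n}=x$, the averages of the lower and of the upper order statistics have means $E[X\mid X<x]$ and $E[X\mid X>x]$ (see \cite{YA10}, Lemma 2). Setting $x=F^{-1}(u)$, we see that (\ref{reg}) is equivalent to
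\[
\kappa G'(u)=\Big(\frac{\lambda}{u}-\frac{1-\lambda}{1-u}\Big)G(u)\qquad\mbox{for almost all }u .
\]
This holds exactly when $\kappa\neq0$ and $G(u)=Cu^p(1-u)^q$ with $C>0$, and then $F^{-1}=-G'=CQ/\kappa$. The boundary values of $G$ force $p,q>0$, and concavity forces $p,q\le1$.

Conversely, let $0<p,q\le1$. Differentiation gives the formula in (\ref{Qprime}). The function $D$ is monotone on each side of $\lambda$, and
\begin{equation}\label{Dends}
D(0)=\lambda(1-p),\qquad D(\lambda)=\lambda(1-\lambda),\qquad D(1)=(1-\lambda)(1-q).
\end{equation}
Hence $D>0$ on $(0,1)$. So $Q$ is the quantile function of an absolutely continuous distribution with mean zero, and this distribution satisfies (\ref{reg}). \hfill$\square$
\medskip

For a real-analytic function $h\not\equiv0$ on $\R$, let $N(h)$ be the number of its real zeros, counted with multiplicity.

\medskip
{\bf Lemma 3}\ Let $h$ be bounded and real-analytic on $\R$, with $N(h)<\infty$ and with a zero of order $\ell\ge1$ at the origin. Let $c<\ell$ and $\tilde h(x)=xh'(x)-ch(x)$. Then $\tilde h$ also has a zero of order $\ell$ at the origin, and $N(\tilde h)\ge N(h)$. If moreover $c>0$, then $N(\tilde h)\ge N(h)+2$.
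\medskip

{\bf Proof.}\ The leading Taylor coefficient at the origin is multiplied by $\ell-c\ne0$. On each open half-line, $|x|^{-c}h(x)$ has the derivative $|x|^{-c}\tilde h(x)/x$ and tends to zero as $x\to0$. By Rolle's theorem, $\tilde h$ has at least as many zeros there as $h$. If $c>0$, then $|x|^{-c}h(x)$ also tends to zero at infinity, which gives one more zero on each half-line. \hfill$\square$

\subsection{Proof of Theorem 1}

By Lemma 2 we may assume that $F^{-1}=Q$. Only the case $p,q<1$ is needed. Then $x=Q(u)$ is an analytic diffeomorphism of $(0,1)$ onto $\R$, with inverse $u=F(x)$. By (\ref{Qprime}), the operator $x\,d/dx$ becomes
\begin{equation}\label{T}
T=V(u)\frac{d}{du},\qquad V(u)=\frac{Q(u)}{Q'(u)}=\frac{u(1-u)(u-\lambda)}{D(u)} .
\end{equation}
This operator maps rational functions of $u$ to rational functions of $u$. If a polynomial in $T$ is applied to the function $u$, the result can have finite poles only at zeros of $D$. For $r\ge0$ we have
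\begin{equation}\label{inner}
x^{r+1}f^{(r)}(x)=T(T-1)\cdots(T-r)\,u .
\end{equation}
By (\ref{Dends}), $D>0$ on $[0,1]$. Therefore
\begin{equation}\label{decay}
f^{(r)}(x)=O(|x|^{-r-1}),\qquad |x|\to\infty .
\end{equation}

\medskip
\noindent{\bf Part (i).}\ By (\ref{decay}) and Rolle's theorem, $f^{(r)}$ has at least $r$ distinct real zeros. We shall prove that
\begin{equation}\label{goal}
N(f^{(r)})\le r,\qquad r\ge1 .
\end{equation}
Then $f^{(r)}$ has exactly $r$ real zeros, all simple. Hence $f$ is bell-shaped, and Lemma 1(i) applies.

Suppose first that $\kappa=1$. Then $D$ is constant, and $d/dx$ is a constant multiple of $u^{2-\lambda}(1-u)^{1+\lambda}\,d/du$. By induction,
\[
f^{(r)}(x)=u^{1+(r+1)(1-\lambda)}(1-u)^{1+(r+1)\lambda}P_r(u),
\]
where $P_r$ is a polynomial of degree at most $r$. It is nonzero because $f$ is not a polynomial, and (\ref{goal}) follows.

Now let $\kappa>1$, so that $0<\delta<1$. Fix $r\ge1$, put $J=\lfloor r\delta\rfloor$, and define the rational function
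\begin{equation}\label{g}
g=\prod_{l=1}^{r}(T-l)\prod_{j=-1}^{J}(\delta T-j)\;u .
\end{equation}
The $r+J+2$ operator factors commute. We count the zeros of $g$, with multiplicity, on three disjoint parts of the circle $\R\cup\{\infty\}$, and compare the total with the number of poles.

\medskip
\emph{Step 1: the points $0$ and $1$.}\ The factor with $j=0$ shows that $g=Vg_1'$, where $g_1$ is rational and regular at $0$ and $1$. Hence $g(0)=g(1)=0$.

\medskip
\emph{Step 2: the interval $(0,1)$.}\ Use the coordinate $x$. Up to a nonzero constant, $g$ is obtained from (\ref{inner}) by applying $x\,d/dx-j/\delta$ for $j=-1$ and for $j=1,\ldots,J$. The function (\ref{inner}) has $r+1+N(f^{(r)})$ zeros, and its order at $x=0$ is at least $r+1$. Also $j/\delta\le r$ for all these $j$. Every intermediate function is rational in $u$ with no pole in $[0,1]$, so it is bounded. By Lemma 3, the number of zeros of $g$ in $(0,1)$ is at least
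\begin{equation}\label{count1}
r+1+N(f^{(r)})+2J .
\end{equation}

\emph{Step 3: the complementary arc $A=(\R\cup\{\infty\})\setminus[0,1]$.}\ This arc is parametrized by $v=1/u\in(-\infty,1)$. Put
\[
y=v\big[(1-\lambda v)(1-v)^{q-1}\big]^{1/\delta}.
\]
For $v\ne0$ we have $|y|^\delta=|u-\lambda|\,|u|^{p-1}|1-u|^{q-1}$, and therefore
\[
\frac{d}{du}\log|y|=\frac1\delta\Big(\frac1{u-\lambda}-\frac{1-p}{u}+\frac{1-q}{1-u}\Big)=\frac{1}{\delta V(u)} .
\]
Since $\delta>0$, the quadratic $D$ has no real zero, so this derivative does not vanish. Moreover $dy/dv=1$ at $v=0$, while $y\to-\infty$ as $u\uparrow0$ and $y\to+\infty$ as $u\downarrow1$. Thus $y$ is an analytic diffeomorphism of $A$ onto $\R$, and on $A$
\[
\delta T=y\,\frac{d}{dy}.
\]

The function $H(y)=yu=y/v$ is real-analytic on $\R$, and $H'(y)=u+\delta V(u)$. A direct calculation gives
\[
H'(y)=\frac{(1-\lambda)\,u\,(p+\delta u)}{D(u)},\qquad
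1-H'(y)=\frac{\lambda\,(1-u)\,(q+\delta(1-u))}{D(u)} .
\]
So $H'$ has the limits $0$ and $1$ at $y=-\infty$ and $y=+\infty$. It is negative for $u$ slightly below $0$, and it exceeds $1$ for $u$ slightly above $1$. Hence $H'$ attains both its minimum and its maximum, and $H''$ has at least two distinct zeros.

For every integer $m\ge0$,
\begin{equation}\label{outer}
y^{m+1}H^{(m+2)}(y)=\prod_{j=-1}^{m}\Big(y\frac{d}{dy}-j\Big)\,u=\prod_{j=-1}^{m}(\delta T-j)\,u .
\end{equation}
The right-hand side is bounded near $u=0$ and $u=1$, so $H^{(m+2)}$ tends to zero at $\pm\infty$. By Rolle's theorem and induction, $H^{(m+2)}$ has at least $m+2$ distinct zeros. For $m=J$, the function (\ref{outer}) therefore has at least $2J+3$ zeros on $A$, and its order at $y=0$ is at least $J+1$.

Up to a nonzero constant, $g$ is obtained from this function by applying $y\,d/dy-l\delta$ for $l=1,\ldots,r$. By the choice of $J$, we have $0<l\delta<J+1$. Every intermediate function is rational in $u$ with no pole in the closure of $A$, so it is bounded. By Lemma 3, $g$ vanishes at $u=\infty$, and the number of its zeros on $A$ is at least
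\begin{equation}\label{count2}
2J+3+2r .
\end{equation}

\emph{Step 4: the poles.}\ The function $V$ has a simple pole at each of the two non-real zeros of $D$. At each of these points the first factor applied in (\ref{g}) creates a simple pole, and every further factor raises the order by exactly two. In particular, none of the rational functions used in Steps 2 and 3 vanishes identically. The function $g$ has two poles of order $2(r+J+2)-1$ and no other pole on the Riemann sphere. It therefore has exactly $4r+4J+6$ zeros on the sphere. Adding the counts of Step 1, (\ref{count1}) and (\ref{count2}), we obtain
\[
3r+4J+6+N(f^{(r)})\le4r+4J+6 .
\]
This is (\ref{goal}), and part (i) is proved.

\medskip
\noindent{\bf Part (ii).}\ Fix $\lambda$, and let $\varepsilon=-\delta=p+q-1$ be positive and so small that $p,q<1$. We consider only real $x$ outside the countable set of zeros of the derivatives of $f$. Let $\nu_r(x)$ be the number of sign changes in the sequence $f(x),f'(x),\ldots,f^{(r)}(x)$.

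Suppose that $f$ is bell-shaped. The sign changes of $f^{(r)}$ divide $\R$ into $r+1$ intervals. By (\ref{decay}), $f^{(r+1)}$ changes sign at least once inside each of them, hence exactly once, and there $f^{(r)}f^{(r+1)}$ passes from positive to negative values. It follows by induction that $\nu_r(x)$ is the number of sign changes of $f^{(r)}$ on $(-\infty,x)$. In particular,
\begin{equation}\label{mono}
\nu_r(x)\ \mbox{ is nondecreasing in }x .
\end{equation}
We shall contradict (\ref{mono}) by locating the complex singularities of $F$.

Extend $Q$ to the upper half-plane using principal branches. The bounded harmonic function $\arg Q$ has the boundary values
\[
\pi p,\quad \pi,\quad 0,\quad \pi(1-q)\qquad\mbox{on}\qquad(-\infty,0),\quad(0,\lambda),\quad(\lambda,1),\quad(1,\infty),
\]
respectively. So $Q$ maps the upper half-plane into itself. Also $|Q|\to\infty$ at $0$, $1$ and $\infty$. The zeros of $D$ are now real and simple:
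\[
u_\pm=\lambda\pm d,\qquad d=\sqrt{\lambda(1-\lambda)/\varepsilon}.
\]
By (\ref{Dends}), $u_-<0$ and $u_+>1$. Put $z_\pm=Q(u_\pm)$. The images of $(-\infty,0)$ and $(1,\infty)$ are the rays $\{tz_-:t\ge1\}$ and $\{tz_+:t\ge1\}$. Let $\Omega$ be the upper half-plane with these two rays removed.

The map $Q:Q^{-1}(\Omega)\to\Omega$ is proper and $\Omega$ is connected. Hence all points of $\Omega$ have the same number of preimages, counted with multiplicity. This number is one near the origin, because the only zero of $Q$ in the closed half-plane is the simple zero $\lambda$. Thus $F=Q^{-1}$ continues holomorphically to $\Omega$ and, by reflection, to its mirror image. Since $Q'$ has a simple zero at $u_\pm$, near $z_\pm$ the function $F$ is a convergent power series in $(z-z_\pm)^{1/2}$ with nonzero linear coefficient.

Write $z_-=\rho_-e^{i\pi p}$ and $z_+=\rho_+e^{i\pi(p-\varepsilon)}$, where
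\[
\rho_\pm=d^{\,\varepsilon}\Big(1\pm\frac\lambda d\Big)^{p-1}\Big(1\mp\frac{1-\lambda}d\Big)^{q-1}.
\]
As $\varepsilon\to0$ we have $\rho_\pm\to1$ and
\[
\log\frac{\rho_+}{\rho_-}=\frac{2\varepsilon(2\lambda-1)}{d}+O(d^{-3})=O(\varepsilon^{3/2}),\qquad
\re(z_+-z_-)\sim\pi\varepsilon\sin\pi\lambda .
\]
The real point equidistant from $z_-$ and $z_+$ is therefore
\[
x_*=\frac{\rho_+^2-\rho_-^2}{2\re(z_+-z_-)}=O(\varepsilon^{1/2}).
\]
So for all sufficiently small $\varepsilon$ we have $\re z_-<\re z_+$ and $|x_*|<\min(\rho_-,\rho_+)$. Fix such an $\varepsilon$.

For $x$ close to $x_*$, the point of either ray nearest to $x$ is its tip. Put $z=z_-$ if $x<x_*$ and $z=z_+$ if $x>x_*$. Then $z$ and $\bar z$ are the only singularities on the circle of convergence of the Taylor series of $F$ at $x$. By Darboux's theorem (Szeg\H{o} \cite{S75}, Theorem 8.4), the Taylor coefficients are asymptotically the sum of those of the two square-root terms. This gives
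\[
\frac{f^{(r)}(x)}{(r+1)!}=Cr^{-3/2}|z-x|^{-r}\big(\cos(r\omega+\beta)+o(1)\big),\qquad \omega=\arg(z-x)\in(0,\pi),
\]
with $C>0$ and $\beta$ independent of $r$. Consequently $f^{(r)}(x)$ has the sign of $\cos(r\omega+\beta+\eta_r)$ for some sequence $\eta_r\to0$. These phases eventually increase by steps in $(0,\pi)$, and each crossing of an odd multiple of $\pi/2$ produces one sign change. Hence
\[
\lim_{r\to\infty}\frac{\nu_r(x)}{r}=\frac{\arg(z-x)}{\pi}.
\]
The points $z_\pm$ lie on one upper semicircle centered at $x_*$, and $\re z_-<\re z_+$. So $\arg(z_--x_*)>\arg(z_+-x_*)$, and the limit above jumps down as $x$ passes $x_*$. This contradicts (\ref{mono}) and proves part (ii). \hfill$\square$

\subsection{Proof of Theorem 2}

The implications (a)$\Rightarrow$(d)$\Rightarrow$(e) follow from Theorem 1 and Lemma 1(i). The implication (b)$\Rightarrow$(c) is (\ref{sub}) with $\alpha=2$, and (c)$\Rightarrow$(e)$\Rightarrow$(f) are classical. It remains to prove (f)$\Rightarrow$(a) and (a)$\Rightarrow$(b).

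By Lemma 2, after a change of location and scale we may take
\[
X=W(1-W^2)^{-(1+\delta)/2},\qquad -1\le\delta<1,
\]
where $W$ is uniform on $(-1,1)$. For $0\le\re s<1/2$, a beta integral gives
\begin{equation}\label{mellin}
E|X|^{-2s}=\frac{\Gamma(\frac12-s)}{\sqrt\pi}\,M(s),\qquad
M(s)=\frac{\Gamma(\frac32)\,\Gamma(1+(1+\delta)s)}{\Gamma(\frac32+\delta s)} .
\end{equation}

\emph{(f)$\Rightarrow$(a).}\ Suppose that $\delta<0$, and let $\phi$ be the characteristic function of $X$, which is real. If $\delta=-1$, then $\phi(t)=\sin t/t$ has zeros. If $-1<\delta<0$, all derivatives of $f$ are integrable by (\ref{decay}), so $\phi$ decays faster than any power.

For $0<s<1/2$ and $x\neq0$, the integrals $\int_0^Lt^{2s-1}\cos(tx)\,dt$ are bounded by a constant times $|x|^{-2s}$, uniformly in $L$. They converge to $\Gamma(2s)\cos(\pi s)|x|^{-2s}$ as $L\to\infty$. Dominated convergence, (\ref{mellin}), and the reflection and duplication formulas yield
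\[
\int_0^\infty t^{2s-1}\phi(t)\,dt=\Gamma(2s)\cos(\pi s)\,E|X|^{-2s}=2^{2s-1}\Gamma(s)M(s).
\]
The first and last expressions are holomorphic for $\re s>0$, so they agree there. The last one vanishes at $s=3/(2|\delta|)$. Hence $\phi$ takes negative values and has a real zero.

\medskip
\emph{(a)$\Rightarrow$(b).}\ We have $E|Z|^{-2s}=2^{-s}\Gamma(\frac12-s)/\sqrt\pi$. By (\ref{mellin}) and symmetry, it suffices to find a GGC $Y>0$ with $EY^{-s}=M(s)$ for imaginary $s$, since then $X\eqd Z\sqrt{Y/2}$. For $\delta=0$ take $Y=1/\xi$. For $0<\delta<1$ we follow the idea of Bosch and Simon \cite{BS15} of reducing moments of gamma type to Bondesson's product theorem.

Put $a_j=(j+1)/(1+\delta)$ and $b_j=(j+\frac32)/\delta$ for $j\ge0$, and define
\[
w(y)=\#\{j:\ y-1<a_j\le y\}-\#\{j:\ y-1<b_j\le y\}.
\]
For $y\ge1$ the interval $(y-1,y]$ contains one or two of the $a_j$ and at most one of the $b_j$. For $y<1$ it contains at most one of the $a_j$ and none of the $b_j$. So $w$ is a right-continuous step function with values in $\{0,1,2\}$ that vanishes for $y<a_0$. It is therefore the sum of the indicators of countably many intervals $[c_l,d_l)$ with $a_0\le c_l<d_l\le\infty$.

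Let $\psi=\Gamma'/\Gamma$. Using $\psi'(z)=\sum_{j\ge0}(z+j)^{-2}$ and $(s+a)^{-2}=-\int_a^{a+1}\psi''(s+y)\,dy$, we obtain
\begin{align*}
(\log M)''(s)&=\sum_{j\ge0}\frac1{(s+a_j)^{2}}-\sum_{j\ge0}\frac1{(s+b_j)^{2}}\\
&=-\int_{a_0}^\infty w(y)\psi''(s+y)\,dy=\sum_l\big[\psi'(s+c_l)-\psi'(s+d_l)\big],
\end{align*}
where $\psi'(s+\infty)=0$. The convergence is absolute and uniform for $\re s\ge0$, because $|\psi''(s+y)|\le|\psi''(y)|=O(y^{-2})$.

Take independent variables $B_l$, where $B_l$ is beta with parameters $(c_l,d_l-c_l)$ if $d_l<\infty$, and gamma with shape $c_l$ if $d_l=\infty$. The $l$th term of the last sum is $(\log EB_l^s)''$. Setting $s=0$ shows that the variances of the $\log B_l$ are summable, so
\[
\Lambda=\sum_l(\log B_l-E\log B_l)
\]
converges in $L^2$. Integrating twice along the imaginary axis gives $Ee^{s\Lambda}=M(s)e^{-sM'(0)}$ there. Hence $Y=\exp\{-\Lambda-M'(0)\}$ satisfies $EY^{-s}=M(s)$. Finally, $Y$ is a limit in distribution of positive multiples of finite products of the independent GGCs $1/B_l$. By Lemma 1(ii), $Y$ is a GGC. \hfill$\square$

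\subsection{Proof of Theorem 3}

Here $p=\lambda$ and $q=1-\lambda$, so that
\[
Q(u)=(1-\lambda)\Big(\frac{u}{1-u}\Big)^{\lambda}-\lambda\Big(\frac{u}{1-u}\Big)^{\lambda-1}.
\]
Take the first term, $z=(1-\lambda)(u/(1-u))^\lambda$, as a new variable, and put $c=\lambda(1-\lambda)^{\alpha-1}$. Then $x=Q(u)$ and $u$ become
\[
x(z)=z-cz^{1-\alpha},\qquad u(z)=\frac{z^\alpha}{z^\alpha+(1-\lambda)^\alpha}=\frac1{x'(z)} .
\]
For $t>0$, the characteristic function of $X$ is
\[
\phi(t)=\int_0^\infty e^{itx(z)}u'(z)\,dz .
\]

Since $1<\alpha\le2$, we have $|e^{itx(z)}|\le e^{-t\im z}$ for $0\le\arg z\le\pi/2$. In the smaller sector $0\le\arg z\le\pi/4$ the function $u$ is holomorphic and bounded, and $zu'(z)\to0$ uniformly as $z\to0$ and as $z\to\infty$. We may therefore move the path of integration to the ray $\arg z=\pi/4$. On this ray we integrate by parts. The boundary terms vanish and $ux'=1$, so
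\[
\phi(t)=-it\int_0^{e^{i\pi/4}\infty}e^{itx(z)}\,dz .
\]
The bound on $|e^{itx(z)}|$ now allows us to move the path to the imaginary axis. With $z=iy/t$ we find
\[
\phi(t)=\int_0^\infty e^{-y}\exp\{c\,y^{1-\alpha}(-it)^\alpha\}\,dy .
\]
The same formula holds for $t<0$ by conjugation. Thus $X\eqd(c\,\xi^{1-\alpha})^{1/\alpha}S_\alpha$, which is (\ref{ratio}).

By Lemma 1(iii), $c\,\xi^{1-\alpha}$ is a GGC, so $X$ is self-decomposable by (\ref{sub}). Self-decomposability is preserved by reflection and by changes of location and scale, so it holds for the whole $Q$-family. \hfill$\square$

\end{document}
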